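\documentclass[11pt]{article}
\usepackage[text={6.5in,9in},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bd}{\bar d}
\newcommand{\hrho}{\hat\rho}

\begin{document}

\title{The Price of Graph Abstraction Outside Fading Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halld\'orsson and Tonoyan showed that SINR feasibility with power control can be replaced by independence in a graph at a loss of $O(\log^*\Delta)$, where $\Delta$ is the largest ratio of link lengths. They assume a \emph{fading} metric, one whose doubling dimension is below the path loss exponent $\alpha$. We ask how much of this survives without fading, when any graph at all may be used. Throughout, $\alpha>0$ and the SINR threshold $\beta\ge1$ are fixed, and power is unlimited.

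A graph on the links is a \emph{refinement} if its independent sets are feasible. Its \emph{tightness} is the largest chromatic number of a feasible set. Its \emph{inductive tightness} is defined likewise, with degeneracy plus one in place of the chromatic number. We show that the best refinement of $n$ links has worst-case inductive tightness $\Theta(\log n\cdot\log(2\min\{\Delta,n\}))$, both in general metrics and in $\bbR^m$ for every fixed $m>\alpha$. In terms of $n$ alone this is $\Theta(\log^2 n)$.

For tightness itself and links of equal length, the worst case is $\Theta(\log n)$ in general metrics and $\Omega(\log n/(\log\log n)^2)$ in $\bbR^m$ with $m>\alpha$. Finally, a connected metric space admits refinements of bounded tightness for all equal-length instances if and only if it is fading.
\end{abstract}

\section{Introduction}

\mypara{Graphs and fading}
In the SINR model, a set of wireless links is \emph{feasible} if the senders can choose powers so that each receiver hears its own sender at least $\beta$ times as strongly as all other senders combined. Signals decay with the $\alpha$-th power of distance. Halld\'orsson and Tonoyan~\cite{HT15} found that this cumulative condition is almost a pairwise one. They constructed a graph whose independent sets are feasible and in which every feasible set is $O(\log^*\Delta)$-colorable.

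Their construction needs the dimension of the space to be smaller than $\alpha$. The interference from well-separated links then forms a convergent series, so it suffices to forbid close pairs. The assumption fails in natural settings. Free-space propagation has $\alpha=2$, for instance, and a network that fills a volume has dimension three. There, most interference comes from the many distant links, none of which matters individually.

\mypara{What can a graph do without fading}
Following \'Asgeirsson, Halld\'orsson and Tonoyan~\cite{AHT17}, call a graph $G$ on the links a \emph{refinement} if all its independent sets are feasible. We measure its loss in two ways.
\begin{itemize}
\setlength{\itemsep}{0cm}
\item The \emph{tightness} $\rho(G)$ is the least $k$ such that every feasible set induces a $k$-colorable graph.
\item The \emph{inductive tightness} $\hrho(G)$ is the least $k$ such that every feasible set induces a $(k-1)$-inductive, that is, $(k-1)$-degenerate, graph.
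\end{itemize}
Greedy coloring gives $\rho\le\hrho$. The proof in~\cite{HT15} counts the longer neighbors of each link, so it in fact gives $\hrho=O(\log^*\Delta)$ in fading metrics.

For general metrics, \cite[Prop.~3]{HT15} rules out every graph defined by a fixed separation function. It does not constrain other graphs. In that example the feasible sets have bounded size, so the complete graph is a refinement of bounded tightness. This leaves open whether some better graph, perhaps tailored to the instance, makes the fading assumption unnecessary.

\mypara{Our results}
We show that no graph does, and we determine the inductive price up to constant factors. Our lower bounds make no assumption on how the graph is formed. Write
\[
\kappa=\kappa(n,\Delta)=\log(2\min\{\Delta,n\}).
\]
\begin{enumerate}
\setlength{\itemsep}{0cm}
\item In $\bbR^m$ with $m>\alpha$, there are instances on which every refinement has $\hrho=\Omega(\kappa\log n)$ (Thm.~\ref{T:main}). This is our main result.
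\item In every metric space, every instance has a refinement with $\rho\le\hrho=O(\kappa\log n)$ (Thm.~\ref{T:upper}). Thus the lower bound is tight, and $\bbR^m$ with $m>\alpha$ is already as hard as any metric.
\item For links of equal length, the best refinement can have $\rho=\Omega(\log n)$ in general metrics (Prop.~\ref{P:uniform}), which is tight. It can have $\rho=\Omega(\log n/(\log\log n)^2)$ in $\bbR^m$ with $m>\alpha$ (Cor.~\ref{C:grid}).
\item A connected metric space has refinements of bounded tightness for all equal-length instances if and only if it is fading (Thm.~\ref{T:iff}). So the theorem of~\cite{HT15} extends to no further connected space, even if $\log^*\Delta$ is replaced by an arbitrary function of $\Delta$.
\end{enumerate}
For example, in three-dimensional space the inductive price is $O(\log^*\Delta)$ for $\alpha=3.1$, and $\Theta(\log^2 n)$ for $\alpha=2.9$ once $\Delta\ge n$.

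The two factors have different origins. The factor $\log n$ comes from Ramsey theory: a graph that imposes a bound on the number of active links must be noticeably dense on some sets that respect the bound. The factor $\kappa$ arises because links of different lengths share one such bound in a common region, but can each exhaust a bound of their own in nested regions.

We prove the factor $\kappa$ necessary only for $\hrho$. When $\Delta$ is unrestricted, the worst-case value of $\rho$ in general metrics is left between $\Omega(\log n)$ and $O(\log^2 n)$.

\mypara{Related work}
Halld\'orsson~\cite{Hal12} showed that disc graphs capture links of nearly equal length in fading metrics. The framework of~\cite{HT15} was extended to oblivious powers~\cite{HT15b} and to varying thresholds~\cite{AHT17}; see~\cite{HT21} for a unified account. Its upper bounds assume fading, and its lower bounds concern graphs given by a pairwise rule. The conflict graphs of Hoefer, Kesselheim and V\"ocking~\cite{HKV11} apply to general metrics, but they carry edge weights and retain the additive constraint.

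Our sufficient condition for feasibility is Kesselheim's~\cite{Kes11}, with the observation that his argument works for any ordering of the links. The upper bound is a weighted form of Erd\H{o}s's random construction of Ramsey graphs~\cite{Erd47}. The lower bounds use the logarithmic gain for independent sets in locally sparse graphs, discovered by Ajtai, Koml\'os and Szemer\'edi~\cite{AKS80}, in forms due to Alon~\cite{Alon96} and Martinsson~\cite{Mar25}. They also use the counting method of Kleitman and Winston~\cite{KW82}. When all links are equidistant, our question becomes a local-global Ramsey problem of the kind studied in~\cite{LR94,AS07}.

\mypara{Roadmap}
Sec.~\ref{S:defs} contains the definitions and the results we quote. Sec.~\ref{S:props} derives conditions for feasibility that hold in all metrics. The upper bound is in Sec.~\ref{S:upper} and the lower bounds are in Sec.~\ref{S:lower}; these two sections are independent of each other. Sec.~\ref{S:impl} draws the consequences, including the characterization of fading spaces.

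\section{Definitions: Links, Feasibility, Graphs}\label{S:defs}

\mypara{Links}
An instance is a set $L$ of $n\ge2$ links in a metric space with distance $d$. Link $i$ has a sender $s_i$, a receiver $r_i$ and length $l_i=d(s_i,r_i)>0$. We write $d_{ij}=d(s_i,r_j)$, and $d(i,j)$ for the least distance between a node of $i$ and a node of $j$. The largest ratio of two lengths in a set $S$ is $\Delta(S)$, and $\Delta=\Delta(L)$. The \emph{mass} of link $i$ is $x_i=l_i^\alpha$, and $x(S)=\sum_{i\in S}x_i$.

\mypara{Feasibility}
Fix $\alpha>0$ and $\beta\ge1$. A set $S$ is \emph{feasible} if there are powers $P(i)>0$ with
\begin{equation}\label{E:sinr}
\frac{P(i)}{x_i}\ \ge\ \beta\sum_{j\in S\setminus\{i\}}\frac{P(j)}{d_{ji}^\alpha}\qquad\text{for all } i\in S.
\end{equation}
As in~\cite{HT15}, power is unlimited and noise is omitted. Subsets of feasible sets are feasible. The \emph{influence} of $j$ on $i\ne j$ is $I(j,i)=x_j/d(i,j)^\alpha$, possibly infinite. We put $I(i,i)=0$ and $I(S,i)=\sum_{j\in S}I(j,i)$.

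Logarithms are base 2, except for $\ln$. Hidden constants may depend on $\alpha$ and $\beta$, and in statements about $\bbR^m$ also on $m$.

\mypara{Fading metrics}
A set of points is \emph{$R$-separated} if its pairwise distances are at least $R$. A space is \emph{fading} if there are constants $C$ and $m<\alpha$ such that, for all $R>0$ and $t\ge1$, every $R$-separated subset of a ball of radius $tR$ has at most $Ct^m$ points.

\mypara{Graphs}
A graph is \emph{$k$-inductive} if each of its nonempty subgraphs has a vertex of degree at most $k$. Hence a feasible set $S$ spans at most $\hrho(G)|S|$ edges of $G$. Conversely, if every feasible $S$ spans at most $b|S|$ edges, then $\hrho(G)\le2b+1$. We use the following known results.

\begin{fact}[Chernoff bound]\label{F:chernoff}
If $X$ is a sum of independent variables with values in $[0,b]$, and $t\ge6\,\E X$, then $\Pr[X\ge t]\le2^{-t/b}$.
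\end{fact}

\begin{fact}[{Martinsson~\cite[Thm.~2.1]{Mar25}}]\label{F:mart}
Let $H$ be a triangle-free graph with linearly ordered vertices, and let $B(v)$ be the set of neighbors of $v$ that precede it. Suppose that positive weights satisfy $w_v\exp(2\sum_{u\in B(v)}w_u)\le1$ for all $v$. Then $H$ has a random independent set that contains each $v$ with probability at least $\frac12(1-e^{-1})w_v\ge w_v/4$.
\end{fact}

\begin{fact}[Alon~\cite{Alon96}]\label{F:alon}
Let $D\ge3$. A graph with $\nu$ vertices and maximum degree at most $D$, in which every neighborhood is $k$-colorable, has an independent set of size $\Omega\big(\frac{\nu\log D}{D\log(k+1)}\big)$.
\end{fact}

\begin{fact}[{Kleitman and Winston, as stated in~\cite[Lemma~1]{Sam15}}]\label{F:kw}
Let $H$ have $\nu$ vertices, let $q$ be a positive integer, and let $p\in[0,1]$ and $\delta\ge e^{-pq}$. If every set $U$ of at least $\delta\nu$ vertices spans at least $p\binom{|U|}2$ edges, then $H$ has at most $\binom{\nu}{q}\binom{\delta\nu}{q}$ independent sets of size $2q$.
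\end{fact}

\section{Properties of Feasible Sets}\label{S:props}

\subsection{A Sufficient Condition}

Kesselheim~\cite{Kes11} proved that a set is feasible if each link receives little influence from the shorter ones. We need orderings unrelated to length, so we repeat his argument in that generality. Let
\[
c_0=\frac1{8\beta(1+\beta)3^\alpha}.
\]

\begin{lemma}\label{L:order}
If $S$ has a linear order $\prec$ with $\sum_{j\succ i}I(j,i)\le c_0$ for all $i\in S$, then $S$ is feasible.
\end{lemma}

\begin{proof}
Let $E_i=\sum_{k\prec i}P(k)/d_{ki}^\alpha$ and $F_i=\sum_{j\succ i}P(j)/d_{ji}^\alpha$. Give the first link power 1, and each further link $i$, in order, the power $P(i)=2\beta x_iE_i$. With $Z_i=P(i)/(2\beta x_i)$ we have $E_i\le Z_i$ for all $i$. It suffices to prove $F_i\le Z_i$.

Let $j$ come after both $i$ and $k$, where possibly $k=i$. Since $I(j,i)\le1$, we have $l_j\le d_{ji}$, and so $d_{ki}\le d_{kj}+l_j+d_{ji}\le3\max\{d_{kj},d_{ji}\}$. Therefore
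\begin{align*}
F_i=2\beta\sum_{k\in S}P(k)\sum_{j\succ i,k}\frac{x_j}{d_{kj}^\alpha d_{ji}^\alpha}
&\le2\beta3^\alpha\sum_{k\in S}\frac{P(k)}{d_{ki}^\alpha}\sum_{j\succ i,k}\big(I(j,k)+I(j,i)\big)\\
&\le\frac{E_i+2\beta Z_i+F_i}{2+2\beta}.
\end{align*}
This rearranges to $(1+2\beta)F_i\le E_i+2\beta Z_i\le(1+2\beta)Z_i$.
\end{proof}

\subsection{Necessary Conditions}

For links $i,j$, possibly equal, let $\bd(i,j)=d(s_i,s_j)+l_i+l_j$. This function is symmetric and obeys the triangle inequality. It also satisfies
\begin{equation}\label{E:bd}
d_{ij}\ \le\ \bd(i,j)\ \le\ 5\max\{d(i,j),l_i,l_j\}.
\end{equation}
The \emph{potential} of a set $T$ at a link $j$ is $\Phi_T(j)=\sum_{i\in T}x_i/\bd(i,j)^\alpha$. We first show that the potential of a feasible set is bounded on average, when links are weighted by mass.

\begin{lemma}\label{L:energy}
Let $S$ be feasible. Then $\sum_{j\in S}x_j\Phi_S(j)\le2x(S)$. Moreover:
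\begin{enumerate}
\setlength{\itemsep}{0cm}
\item[(a)] If $\bd(i,j)\le R$ for all $i,j\in S$, then $x(S)\le2R^\alpha$.
\item[(b)] The set $T=\{j\in S:\Phi_S(j)\le4\}$ has $x(T)\ge x(S)/2$, and $\Phi_T(k)\le2^{\alpha+2}$ for every link $k$, whether or not it is in $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Multiply (\ref{E:sinr}) by $x_i^2/P(i)$ and sum over $i$. Since $x_i^2P(j)/P(i)+x_j^2P(i)/P(j)\ge2x_ix_j$, we obtain from (\ref{E:bd}) that $\sum_{i\ne j}x_ix_j/\bd(i,j)^\alpha\le x(S)$, the sum being over ordered pairs. The terms with $i=j$ add at most $x(S)$. This proves the first statement, and (a) follows because $\Phi_S(j)\ge x(S)/R^\alpha$.

In (b), the bound on $x(T)$ is Markov's inequality. The other bound is a standard nearest-link argument. Choose $j\in T$ minimizing $\bd(j,k)$. Then $\bd(i,j)\le2\bd(i,k)$ for all $i\in T$, so $\Phi_T(k)\le2^\alpha\Phi_T(j)\le2^{\alpha+2}$.
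\end{proof}

The unweighted average can be larger, since many short links may gather where the potential is high. The loss is only logarithmic.

\begin{lemma}\label{L:average}
If $S$ is feasible, then $\sum_{j\in S}\Phi_S(j)=O(|S|\log(2\Delta(S)))$.
\end{lemma}

\begin{proof}
Let $t=\lceil\alpha\log\Delta(S)\rceil+1$. Apply Lemma~\ref{L:energy}(b) $t$ times, each time removing the set it provides. Let $T_1,\dots,T_t$ be the removed sets and $S'$ the remainder. Then $x(S')\le x(S)/(2\Delta(S)^\alpha)$, and hence $|S'|\le|S|/2$.

We have $\Phi_S=\Phi_{T_1}+\dots+\Phi_{T_t}+\Phi_{S'}$. Also $\Phi_{S'}(j)\le4$ for every removed link $j$, because $S'$ was still present when $j$ was removed. Thus
\[
\sum_{j\in S}\Phi_S(j)\le(2^{\alpha+2}t+4)|S|+\sum_{j\in S'}\Phi_{S'}(j).
\]
Repeating the argument on $S'$ with the same $t$ gives a geometric series with sum $O(t|S|)$.
\end{proof}

The last observation is essentially from~\cite{Kes11}.

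\begin{lemma}\label{L:long}
In a feasible set, only $O(1)$ links of length at least $R$ have a node in a given ball of radius $R$.
\end{lemma}

\begin{proof}
Two such links $i,k$ with senders in the ball satisfy $d_{ki}\le3l_i$. Condition (\ref{E:sinr}) for the one with least $P(i)$ shows that there are at most $3^\alpha+1$ of them. Two such links with receivers in the ball satisfy $d_{ki}\le3l_k$, and the one with least $P(i)/x_i$ gives the same bound.
\end{proof}

\section{Capturing Feasibility in Arbitrary Metrics}\label{S:upper}

We give each pair of links a weight, show that feasibility is close to sparsity with respect to these weights, and then sample edges in proportion to weight. The weight of a pair is determined by the influence of the \emph{longer} link on the shorter, whereas Kesselheim's condition uses the opposite direction.

Let $M=(4n/c_0)^{1/\alpha}$. For distinct links with $l_i\ge l_j$, let
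\[
w(i,j)=w(j,i)=\begin{cases}\min\{1,I(i,j)\}&\text{if }d(i,j)<Ml_j,\\0&\text{otherwise.}\end{cases}
\]
Let $w(S)$ be the total weight of the unordered pairs in $S$.

\subsection{Sparsity of Feasible Sets}

\begin{lemma}\label{L:sparse}
If $S\subseteq L$ is feasible, then $w(S)=O(\kappa|S|)$.
\end{lemma}

\begin{proof}
Let $M'=M+1$. If $w(i,j)>0$ and $l_i\ge M'l_j$, then $i$ has a node within distance $M'l_j$ of $s_j$. By Lemma~\ref{L:long}, each $j$ has $O(1)$ such partners $i$, so these pairs have total weight $O(|S|)$.

Every other pair of positive weight lies in one of the sets $S_t=\{i\in S:(M')^t\le l_i<(M')^{t+2}\}$, $t\in\mathbb Z$. By (\ref{E:bd}), $w(i,j)\le5^\alpha x_i/\bd(i,j)^\alpha$ when $l_i\ge l_j$. Since $\Delta(S_t)\le\min\{\Delta,n^{O(1)}\}$, Lemma~\ref{L:average} gives $w(S_t)=O(\kappa|S_t|)$. Each link lies in two of the sets $S_t$, and the lemma follows.
\end{proof}

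\subsection{Feasibility of Sparse Sets}

\begin{lemma}\label{L:feas}
Suppose that no pair in $S\subseteq L$ has weight 1, and that $w(T)\le c_0|T|/8$ for all $T\subseteq S$. Then $S$ is feasible.
\end{lemma}

\begin{proof}
By repeatedly removing a link of least weighted degree, list $S$ so that each link has total weight at most $c_0/4$ to the links listed after it. We bound the sum of $x_ix_j/d(i,j)^\alpha$ over unordered pairs.

If $w(i,j)>0$, the term equals $\min\{x_i,x_j\}\,w(i,j)$. Charging each such pair to its first member bounds their total by $c_0x(S)/4$. If $w(i,j)=0$, the term is at most $\max\{x_i,x_j\}\,c_0/(4n)$, so these pairs also total at most $c_0x(S)/4$. Hence
\[
\sum_{i\in S}x_iI(S,i)\le c_0\,x(S),
\]
and some $i\in S$ has $I(S,i)\le c_0$. Make this link the first in a new order $\prec$, and continue with $S\setminus\{i\}$, which inherits the hypotheses. Lemma~\ref{L:order} applies to the resulting order.
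\end{proof}

\begin{theorem}\label{T:upper}
Let $L$ be an instance in any metric space. Join each pair $i,j$ independently with probability $\min\{1,\lambda w(i,j)\}$, where $\lambda=(24/c_0)\ln n$. With probability at least $1-3n^{-4}$, the resulting graph $G$ is a refinement with $\hrho(G)=O(\kappa\log n)$.
\end{theorem}

\begin{proof}
A set $T$ of $t$ links with $w(T)>c_0t/8$ is independent with probability at most $e^{-\lambda w(T)}\le n^{-3t}$. By Lemma~\ref{L:sparse}, a feasible set of $t$ links spans $O(t\kappa\log n)$ edges in expectation. By Fact~\ref{F:chernoff}, for a suitable $b=O(\kappa\log n)$ it spans more than $bt$ edges with probability at most $n^{-3t}$.

The probability that any of these events occurs is at most $2\sum_{t\ge2}n^{t}n^{-3t}\le3n^{-4}$. Suppose none does. Then $\hrho(G)\le2b+1$. Pairs of weight 1 are always edges, so every independent set satisfies the hypotheses of Lemma~\ref{L:feas}.
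\end{proof}

\section{Limitations of Arbitrary Graphs}\label{S:lower}

We first show that Thm.~\ref{T:upper} is optimal for every $\Delta$, already on a Euclidean grid. We then turn to lower bounds on chromatic numbers.

\subsection{Euclidean Spaces}

\begin{theorem}\label{T:main}
Let $m>\alpha$ be an integer. For every sufficiently large $n$ and every $\Delta\ge1$, there is a set $L$ of at most $n$ links in $\bbR^m$ with $\Delta(L)\le\Delta$ such that every refinement $G$ of $L$ has
\[
\hrho(G)=\Omega\big(\log n\cdot\log(2\min\{\Delta,n\})\big).
\]
\end{theorem}

Here is the idea. The instance has $K=\Theta(\kappa)$ length classes, each spread over the same grid. By Lemma~\ref{L:energy}(a), a feasible set has mass $O(\sigma^\alpha)$ in a cube of side $\sigma$. Call mass $\sigma^\alpha$ a \emph{full load} for that cube. Full loads of all $K$ classes in one cube are far from feasible. If, however, each class is placed in its own cube and the cubes are nested, then a constant fraction of every load is feasible simultaneously. A graph with small $\hrho$ has few edges on all these nested samples.

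Now draw a table with a row for each class and a column for each cube size. Nested samples use the diagonals of the table, and samples from a single cube use its columns. Since all diagonals carry few edges, so does some column. Because small sets are feasible, the graph also has few triangles. We can then extract an independent set that takes an $\Omega(\log n/\hrho)$ fraction of $K$ full loads from one cube. This set must be feasible, so $\hrho=\Omega(K\log n)$.

\begin{proof}
Throughout, $n$ is large in terms of $m,\alpha,\beta$. Let $\epsilon=(m-\alpha)/16$, let $N$ be the largest power of two with $N^{m+1}\le n$, and let
\[
K=\min\Big\{\lfloor\log(2\Delta)\rfloor,\ \Big\lfloor\frac{\epsilon\log N}{3m}\Big\rfloor\Big\}.
\]
Then $K\ge1$, $K=\Theta(\kappa)$ and $2^{3mK}\le N^\epsilon$.

\mypara{The instance}
For $a=0,\dots,K-1$, let $\ell_a=2^{-a}N^{-12\epsilon/\alpha}$. For each $y\in\{0,\dots,N-1\}^m$, the instance has a link of \emph{class} $a$ with sender $y+(a/K)\mathbf e_1$ and receiver $y+(a/K+\ell_a)\mathbf e_1$, where $\mathbf e_1$ is the first unit vector. Thus $|L|=KN^m\le n$ and $\Delta(L)=2^{K-1}\le\Delta$.

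The senders are $1/K$-separated and all lengths are at most $1/(4K)$. So distinct links satisfy
\begin{equation}\label{E:small}
d(i,j)\ge\tfrac12|s_i-s_j|\qquad\text{and}\qquad I(j,i)\le(2K)^\alpha N^{-12\epsilon}\le N^{-11\epsilon}.
\end{equation}
By Lemma~\ref{L:order}, every set of at most $N^{10\epsilon}$ links is feasible.

For $0\le h<3K$, partition $[0,N)^m$ into half-open dyadic cubes of \emph{depth} $h$, with integer side $\sigma_h=N2^{-h}$. A link belongs to the cube containing its sender, so each cube of depth $h$ holds $\sigma_h^m$ links of each class. Let $Q_h(\cdot)$ be the cube of depth $h$ containing a given point or link. Define
\[
z(a,h)=\frac{\sigma_h^{\alpha-m}}{\ell_a^\alpha}=N^{-4\epsilon}\,2^{(m-\alpha)h+\alpha a}.
\]
Sampling class $a$ at rate $z(a,h)$ gives a cube of depth $h$ a full load in expectation. By the choice of $K$,
\begin{equation}\label{E:z}
N^{-4\epsilon}\le z(a,h)\le N^{-3\epsilon}.
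\end{equation}

\mypara{Nested samples}
Let $\theta\in(0,1]$ be a constant. Given an offset $u\in\{1,\dots,2K-1\}$ and a point $o\in[0,N)^m$, form a random set $S(u,o)$ as follows. For each $a$, include each link of class $a$ in $Q_{a+u}(o)$ independently with probability $\theta z(a,a+u)$. The expected number of links taken from class $a$ is $\theta k_u$, where $k_u=(\sigma_{a+u}/\ell_a)^\alpha\ge1$ does not depend on $a$.

\begin{claim}\label{C:chain}
If $\theta$ is a small enough constant, then for all $u$ and $o$ the set $S(u,o)$ is feasible with probability at least $1-|L|^{-2}$.
\end{claim}

\begin{proof}
Order $L$ by non-increasing distance of the sender from $o$. Fix $i\in L$ and let $R=|s_i-o|$. All later links have senders within distance $2R$ of $s_i$. Only $O(K)$ links have senders at distance less than 1 from $s_i$, and by (\ref{E:small}) their total influence on $i$ is at most $c_0/2$. Let $X$ be the influence on $i$ of the other later links in the sample.

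Consider class $a$, and let $\sigma=\sigma_{a+u}$. By (\ref{E:small}), each of its links $j$ in $Q_{a+u}(o)$ adds at most $2^\alpha\theta\sigma^{\alpha-m}|s_j-s_i|^{-\alpha}$ to $\E X$. There are two cases.
\begin{itemize}
\setlength{\itemsep}{0cm}
\item Suppose $\sigma\sqrt m\ge R/2$. The senders of the class lie in a translate of $\mathbb Z^m$. As $\alpha<m$, the sum of $|s_j-s_i|^{-\alpha}$ over those with $1\le|s_j-s_i|\le2R$ is $O(R^{m-\alpha})$. The class adds $O(\theta(R/\sigma)^{m-\alpha})$.
\item Suppose $\sigma\sqrt m<R/2$. Then all $\sigma^m$ senders of the class in $Q_{a+u}(o)$ are at distance at least $R/2$ from $s_i$. The class adds $O(\theta(\sigma/R)^\alpha)$.
\end{itemize}
The side $\sigma$ halves from each class to the next, so both cases give geometric series, and $\E X=O(\theta)$. Choose $\theta$ so that $\E X\le c_0/12$. Fact~\ref{F:chernoff} and (\ref{E:small}) give $\Pr[X\ge c_0/2]\le2^{-c_0N^{11\epsilon}/2}\le|L|^{-3}$. A union bound over $i$ and Lemma~\ref{L:order} finish the proof.
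\end{proof}

Fix such a $\theta$ and a refinement $G$, and write $\hrho=\hrho(G)$. We may assume that $\hrho\le\log^2N$, since otherwise we are done. From now on, order $L$ by increasing class, breaking ties arbitrarily, and let $B(j)$ be the set of neighbors of $j$ in $G$ that precede it. Let $D=8\hrho/\theta^2$.

\begin{claim}\label{C:column}
There is a cube $Q$ of some depth $h$, and a set $V$ of at least half of the links in $Q$, with the following property. Writing $z_i=z(a,h)$ for a link $i$ of class $a$, we have $\sum_{i\in B(j)\cap V}z_i\le D$ for all $j\in V$.
\end{claim}

\begin{proof}
For a link $j$, a class $a$ and a depth $h$, let
\[
f(j,a,h)=z(a,h)\cdot\big|\{i\in B(j): i\text{ has class }a\text{ and lies in }Q_h(j)\}\big|.
\]
Fix $u$ and choose $o$ uniformly from $[0,N)^m$. A link $j$ of class $a'$ belongs to $S(u,o)$ with probability
\[
(\sigma_{a'+u}/N)^m\cdot\theta z(a',a'+u)=\theta k_u/N^m.
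\]
If it does, then $Q_{a+u}(o)=Q_{a+u}(j)$ for all $a\le a'$, and $B(j)$ contains only links of these classes. So, conditioned on this event, the expected number of sampled links in $B(j)$ is $\theta\sum_af(j,a,a+u)$. The expected number of edges in $S(u,o)$ is therefore
\[
\frac{\theta^2k_u}{N^m}\sum_{j\in L}\sum_af(j,a,a+u).
\]
By Claim~\ref{C:chain}, this expectation is at most $\hrho\cdot\E|S(u,o)|+1\le2\hrho Kk_u$. It follows that
\[
\sum_{j\in L}\sum_af(j,a,a+u)\le\frac{2\hrho}{\theta^2}KN^m=\frac D4|L|.
\]

Sum this over the fewer than $2K$ offsets. Every pair $(a,h)$ with $K\le h<2K$ occurs, with $u=h-a$. Hence one of these $K$ depths $h$ has $\sum_{j}\sum_af(j,a,h)\le D|L|/2$. In some cube $Q$ of that depth, the average of $\sum_af(j,a,h)$ over the links $j$ of $Q$ is at most $D/2$. Let $V$ consist of the links of $Q$ for which this sum is at most $D$.
\end{proof}

To apply Fact~\ref{F:mart}, we remove triangles by subsampling, as in~\cite{AKS80,Har19}.

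\begin{claim}\label{C:indep}
Let $t=\epsilon\ln N/(32D)$. There is a random independent set $J\subseteq V$ of $G$ with $\Pr[j\in J]\ge tz_j/8$ for all $j\in V$.
\end{claim}

\begin{proof}
Let $j\in V$. By Claim~\ref{C:column} and (\ref{E:z}), the set $B(j)\cap V$ has at most $DN^{4\epsilon}\le N^{10\epsilon}$ links. It is therefore feasible, and spans at most $\hrho DN^{4\epsilon}\le N^{5\epsilon}/4$ edges.

Retain each link of $V$ independently with probability $q=N^{-5\epsilon/2}$. Call a retained link $j$ \emph{good} if the retained links of $B(j)$ span no edge and their values $z_i$ sum to at most $4qD$. Given that $j$ is retained, each condition fails with probability at most $1/4$, by Markov's inequality. So $j$ is good with probability at least $q/2$. The good links induce a triangle-free graph, since the last vertex of a retained triangle is not good.

Give each good link the weight $w_j=tz_j/q$. By (\ref{E:z}),
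\[
w_j\exp\Big(2\sum_{\text{good }i\in B(j)}w_i\Big)\le tN^{-\epsilon/2}e^{8tD}=tN^{-\epsilon/4}\le1.
\]
Let $J$ be the random set that Fact~\ref{F:mart} provides on the good links. Then $\Pr[j\in J]\ge(q/2)(w_j/4)=tz_j/8$.
\end{proof}

Every link $j$ of $Q$ has $z_jx_j=\sigma_h^{\alpha-m}$, and $|V|\ge K\sigma_h^m/2$. So Claim~\ref{C:indep} gives
\[
\E\,x(J)\ge tK\sigma_h^\alpha/16.
\]
On the other hand, $J$ is always feasible because $G$ is a refinement. Since $\bd\le(\sqrt m+2)\sigma_h$ within $Q$, Lemma~\ref{L:energy}(a) gives $x(J)=O(\sigma_h^\alpha)$. Thus $tK=O(1)$, that is, $D=\Omega(K\log N)$. As $\hrho=\theta^2D/8$, the theorem follows.
\end{proof}

\subsection{General Metric Spaces}

For chromatic numbers, the simplest obstruction is a direct application of Ramsey's theorem. It matches Thm.~\ref{T:upper} whenever $\Delta=O(1)$.

\begin{proposition}\label{P:uniform}
For every $n\ge16$, there is a metric instance of $n$ unit-length links on which every refinement has $\rho\ge\lfloor\frac12\log n\rfloor$.
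\end{proposition}

\begin{proof}
Let $k=\lfloor\frac12\log n\rfloor$, and put any two nodes of different links at distance $(\beta(k-1))^{1/\alpha}\ge1$. A set is feasible if and only if it has at most $k$ links. Indeed, equal powers work for such sets, and in a larger set the link of least power violates (\ref{E:sinr}).

A refinement thus has no independent set of size $k+1$. Since $n\ge4^k\ge\binom{2k-1}{k}$, the Erd\H{o}s--Szekeres bound~\cite{ES35} gives a clique of size $k$. This clique is feasible.
\end{proof}

This instance requires high dimension. We next show that the geometry hardly matters. Call a set $L$ of equal-length links \emph{$\Gamma$-diffuse} if
\[
I(i,j)\le1/\Gamma\ \text{ for all }i,j\in L,\qquad\text{and}\qquad\frac1{|L|}\sum_{i\in L}I(L,i)\ge\Gamma.
\]
In words, influences are individually small and collectively large. Every such instance is hard for every graph.

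\begin{theorem}\label{T:diffuse}
Let $\Gamma$ be sufficiently large. In any metric space, every refinement $G$ of a $\Gamma$-diffuse instance has $\rho(G)=\Omega(\log\Gamma/(\log\log\Gamma)^2)$.
\end{theorem}

We pass to a part of the instance in which a random sample is mostly feasible, and is within a constant factor as large as any feasible set. If $\rho$ is small, such samples contain large independent sets, so $G$ has very many of them. This forces a large sparse subgraph. Its neighborhoods are feasible, hence $\rho$-colorable, and Alon's theorem then finds an independent set that is too large to be feasible.

\begin{proof}
Scale the lengths to 1, and assume that $\rho=\rho(G)\le\log\Gamma$. Let $W(T)$ be the sum of $I(i,j)$ over the unordered pairs in $T$, and let $A=\sqrt\Gamma$. Then $W(L)\ge A|L|$. Choose an inclusion-minimal nonempty $V\subseteq L$ with $W(V)\ge A|V|$, and let $\nu=|V|$. Since $W(V)\le\nu^2/(2\Gamma)$, we have $\nu\ge2A\Gamma$.

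By minimality, $W(V\setminus\{i\})<A(\nu-1)$ for each $i\in V$. Summing over $i$ gives $(\nu-2)W(V)<A\nu(\nu-1)$. Consequently
\begin{equation}\label{E:core}
I(V,i)\ge A\ \text{ for all }i\in V,\qquad\text{and}\qquad W(V)\le2A\nu.
\end{equation}
Put $\pi=c_0/(64A)$ and $k=\pi\nu$, so that $k=\Omega(\Gamma)$. Put $q=\lfloor k/(8\rho)\rfloor\ge k/(16\rho)$.

\begin{claim}\label{C:cap}
Every feasible $S\subseteq V$ has $|S|=O(k)$.
\end{claim}

\begin{proof}
Take $T\subseteq S$ from Lemma~\ref{L:energy}(b), so $|T|\ge|S|/2$. Distinct links have $d(i,j)\ge1$, so (\ref{E:bd}) and (\ref{E:core}) give
\[
2^{\alpha+2}\nu\ge\sum_{j\in V}\Phi_T(j)\ge5^{-\alpha}\sum_{i\in T}I(V,i)\ge5^{-\alpha}A|T|.
\]
Hence $|S|=O(\nu/A)=O(k)$.
\end{proof}

\begin{claim}\label{C:many}
$G[V]$ has at least $\pi^{-2q}/2$ independent sets of size $2q$.
\end{claim}

\begin{proof}
Form $S$ by taking each link of $V$ independently with probability $\pi$. By (\ref{E:core}), $\E\sum_{i\in S}I(S,i)=2\pi^2W(V)\le c_0k/16$. So with probability at least $3/4$, at most $k/4$ links $i\in S$ have $I(S,i)>c_0$. By Chebyshev's inequality, $|S|\ge k/2$ with probability at least $3/4$.

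When both events occur, the remaining links of $S$ number at least $k/4$ and are feasible by Lemma~\ref{L:order}. They contain an independent set of size at least $k/(4\rho)\ge2q$. So the expected number of independent sets of size $2q$ in $S$ is at least $1/2$.
\end{proof}

Let $\delta=(64\rho)^{-2}$ and $p=\ln(1/\delta)/q\le1$. We have
\[
\binom\nu q\binom{\delta\nu}q\le\pi^{-2q}\Big(\frac{e^2\delta k^2}{q^2}\Big)^q\le\pi^{-2q}\Big(\frac{e^2}{16}\Big)^q<\frac{\pi^{-2q}}2.
\]
By Claim~\ref{C:many} and Fact~\ref{F:kw}, some $U\subseteq V$ with $|U|\ge\delta\nu$ induces average degree less than $D=p|U|$. Since $\nu/q=\Theta(A\rho)$, the number $D$ lies between $\Omega(A/\rho)$ and $O(A\rho\log(2\rho))$. In particular, $\Gamma^{1/3}\le D\le\Gamma^{2/3}$.

Let $U'$ consist of the vertices of degree at most $2D$ in $G[U]$, so that $|U'|\ge|U|/2$. Each neighborhood in $G[U']$ has at most $2D\le c_0\Gamma$ links. It is feasible by Lemma~\ref{L:order}, and hence $\rho$-colorable. Fact~\ref{F:alon} gives an independent set of size
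\[
\Omega\Big(\frac{|U|\log D}{D\log(2\rho)}\Big)=\Omega\Big(\frac{\log\Gamma}{p\log(2\rho)}\Big)=\Omega\Big(\frac{k\log\Gamma}{\rho\log^2(2\rho)}\Big).
\]
This set is feasible, so Claim~\ref{C:cap} yields $\rho\log^2(2\rho)=\Omega(\log\Gamma)$. Since $\rho\le\log\Gamma$, the theorem follows.
\end{proof}

\section{Implications}\label{S:impl}

\subsection{Unit Links on a Grid}

\begin{corollary}\label{C:grid}
Let $m>\alpha$ be an integer. For every sufficiently large $n$, there are $n$ unit-length links in $\bbR^m$ on which every refinement has $\rho=\Omega(\log n/(\log\log n)^2)$.
\end{corollary}

\begin{proof}
Let $\Gamma=n^{(1-\alpha/m)/3}$. Place the senders at $n$ points of a cubical grid with $\lceil n^{1/m}\rceil$ points per side and spacing $\Gamma^{1/\alpha}+2$. Distinct links have $\Gamma^{1/\alpha}\le d(i,j)=O(\Gamma^{1/\alpha}n^{1/m})$. Thus $I(i,j)\le1/\Gamma$ and $I(L,i)=\Omega(n^{1-\alpha/m}/\Gamma)=\Omega(\Gamma^2)$. The instance is $\Gamma$-diffuse, and Thm.~\ref{T:diffuse} applies.
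\end{proof}

\subsection{A Characterization of Fading Spaces}

A connected space that is not fading contains $\Gamma$-diffuse instances for every $\Gamma$. This includes spaces whose dimension equals $\alpha$, and spaces that are not doubling at all.

\begin{theorem}\label{T:iff}
A connected metric space $X$ is fading if and only if there is a constant $C_X$ such that every finite set of equal-length links in $X$ has a refinement of tightness at most $C_X$.
\end{theorem}

\begin{proof}
The forward direction is known~\cite{Hal12}, and we recall the argument. Scale the lengths to 1, and join two links when $d(i,j)\le\gamma$, for a constant $\gamma\ge4$. The senders of an independent set $S$ are $\gamma$-separated. Summing over annuli gives $I(S,i)=O(\sum_{t\ge0}2^{tm}(2^t\gamma)^{-\alpha})\le c_0$ for $i\in S$, if $\gamma$ is large in terms of $X$. So the graph is a refinement. By Lemma~\ref{L:energy}(a), a link has at most $2(2\gamma+5)^\alpha$ neighbors in a feasible set.

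For the converse, suppose that $C_X$ exists. For a finite nonempty $R$-separated set $Y\subseteq X$, define
\[
\mathcal E_R(Y)=\frac1{|Y|}\sum_{y\in Y}\ \sum_{y'\in Y\setminus\{y\}}\Big(\frac R{d(y,y')}\Big)^\alpha.
\]
We first show that these values have a common upper bound $B$. If not, then for any $\Gamma$ we can choose $R$ and $Y$ with $\mathcal E_R(Y)\ge\Gamma(\Gamma^{1/\alpha}+2)^\alpha$. Let $l=R/(\Gamma^{1/\alpha}+2)$. For $y\in Y$, the continuous function $d(y,\cdot)$ takes the value 0 and a value at least $R$. As $X$ is connected, it takes the value $l$, so there is a link of length $l$ with sender $y$. These links satisfy $\Gamma^{1/\alpha}l\le d(i,j)\le d(s_i,s_j)$, and hence form a $\Gamma$-diffuse instance. For large $\Gamma$ this contradicts Thm.~\ref{T:diffuse}.

For $t\ge1$, let $\Psi(t)$ be the largest size of an $R$-separated subset of a closed ball of radius $tR$, over all $R$. A finite such set $Y$ has $(|Y|-1)(2t)^{-\alpha}\le B$, so $\Psi(t)\le Ct^\alpha$ with $C=1+2^\alpha B$. By taking a maximal separated subset, a ball of radius $tR$ can be covered by $\Psi(t)$ balls of radius $R$. It follows that $\Psi(tt')\le\Psi(t)\Psi(t')$.

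Suppose that $\Psi(2^H)\ge2^{\alpha H}$ for a positive integer $H$. Take a witness $Y$, and scale so that $R=1$. For $0\le h\le H$, the set $Y$ splits into at most $C2^{\alpha(H-h)}$ parts of diameter at most $2^{h+1}$. By the Cauchy--Schwarz inequality,
\[
\big|\{(y,y')\in Y^2:d(y,y')\le2^{h+1}\}\big|\ \ge\ \frac{|Y|^2}{C2^{\alpha(H-h)}}\ \ge\ \frac{|Y|\,2^{\alpha h}}C.
\]
Multiply by $2^{-\alpha h}$ and sum over $h$. On the left, a pair with $y=y'$ contributes $O(1)$, and any other pair contributes $O(d(y,y')^{-\alpha})$. Hence $(H+1)/C=O(1+B)$, which bounds $H$.

For a large enough $H$ we therefore have $\Psi(2^H)=2^{mH}$ for some real $m$ with $0\le m<\alpha$. Submultiplicativity gives $\Psi(t)\le2^{mH}t^m$ for all $t\ge1$, so $X$ is fading.
\end{proof}

\noindent\emph{Remark.}
Connectedness cannot simply be dropped. An infinite space with all distances equal to 1 is not fading. Yet its feasible sets have bounded size, so complete graphs have bounded tightness.

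\subsection{Simplicial Refinements}

The graphs of~\cite{HT15} yield approximation algorithms because they are $O(1)$-\emph{simplicial}. A graph is $t$-simplicial if, in some vertex order, the later neighbors of each vertex can be covered by $t\ge1$ cliques. Thm.~\ref{T:upper} makes no such promise, and in general metrics this property is incompatible with polylogarithmic tightness.

\begin{proposition}
There are metric instances of $n$ unit-length links on which every $t$-simplicial refinement $G$ has $t\cdot\rho(G)=\Omega(\sqrt n)$.
\end{proposition}

\begin{proof}
Take the instance of Prop.~\ref{P:uniform} with $k=\lceil\sqrt n\rceil$, and assume that $\rho=\rho(G)<k$. Any $\rho+1$ links are feasible, so $G$ has no clique of that size. Each vertex then has at most $t(\rho-1)$ later neighbors, and $G$ is $t\rho$-colorable. Every color class has at most $k$ links, so $t\rho\ge n/k$.
\end{proof}

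\end{document}
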